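# Rounding uniform flows in vertex transitive graphs with application to the forwarding indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a connected vertex transitive graph with $n$ vertices and degree $d$. We show that the edge-forwarding index of $G$ exceeds the congestion of an optimal fractional uniform flow by at most $O(d^3\log^6 n)$, and by at most $O(\log^6 n)$ if $G$ is also edge transitive. Whatever the degree, the vertex-forwarding index exceeds its average distance lower bound by at most $O(\log^6 n)$. The first bound holds edge by edge for every invariant uniform flow. Such rounding is impossible without symmetry: we construct uniform flows which every integral uniform flow exceeds by $n^{\Omega(1)}$ on some edge.

## 1 Introduction

A uniform flow sends one unit from every vertex of a graph to every other vertex. Its congestion is the heaviest load it puts on an edge, and the least congestion $\mu_G$ is the value of a linear program. If each unit must travel on a single path, the least congestion is the *edge-forwarding index* $\pi(G)$ [8]. Counting the paths through a vertex instead gives the *vertex-forwarding index* $\xi(G)$ [3]. If $L$ is the sum of the distances over all ordered pairs, then $\pi(G)\ge\mu_G\ge L/|E|$ and $\xi(G)\ge L/n-(n-1)$.

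Symmetry simplifies the fractional problem, since one can average over the automorphisms. A basic question is how much of this survives in the integral problem; see the survey [17]. Heydemann, Meyer and Sotteau [8] conjectured that the bound on $\xi$ is attained in every vertex transitive graph, and that $\pi(G)=\lceil L/|E|\rceil$ in every distance transitive graph. The bound on $\xi$ is attained in Cayley and quasi-Cayley graphs [8, 4], and the bound on $\pi$ in orbital regular graphs [16]. However, Shim, Širáň and Žerovnik [15] refuted the first conjecture.

Our starting point is the work of Shahrokhi and Székely [14]. They constructed invariant flows which are integral when the stabilizers of vertex pairs are trivial, and optimal when the graph is orbit proportional. The butterfly already fails the second condition and needed a separate asymptotic construction. Without these conditions one has to fall back on general rounding methods. Randomized rounding [13] has additive error $O(\sqrt{\mu_G\log n}+\log n)$. If all paths have length at most $\lambda$, iterated rounding [10] has error $O(\lambda)$, and the recent solution of the Komlós problem [6] improves this to $O(\sqrt\lambda)$. All these errors can be powers of $n$ in vertex transitive graphs of bounded degree.

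We remove both conditions. Our main result (Theorem 2, Section 5) states that every vertex transitive graph of degree $d$ satisfies
$$\pi(G)\le \mu_G+O(d^3\log^6 n),\qquad \xi(G)\le \frac Ln-(n-1)+O(\log^6 n),$$
and that $\pi(G)\le L/|E|+O(\log^6 n)$ if $G$ is also edge transitive. Thus both formulas conjectured in [8], including the refuted one, are correct up to a polylogarithmic additive term. For Cayley graphs (Theorem 1, Section 4) the integral flow can be chosen invariant. If the fractional flow uses only shortest paths, then $\log n$ can there be replaced by $\log(2d\cdot\operatorname{diam}G)$.

Section 3 contains the main tool, which uses no symmetry. Since every pair of vertices is a commodity, a route can be exchanged for the route of a neighboring pair. We show that a real combination of such exchanges can be approximated by a short integer combination. The reason is topological: the unordered pairs of points on a closed walk form a Möbius band, and this rules out lattice obstructions. We combine this observation with known ideas. These are the passage from small entropy growth to almost invariance, as in Kaimanovich and Vershik [9], and dithered quantization [5]. Densities of small directional variation also appear in [6].

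In Section 6 we show that edge by edge rounding can have error $n^{\Omega(1)}$ in general graphs (Theorem 3). The construction uses alternating straight lines in the manner of Hesse [7] and the determinant method of [12]. Polynomial lower bounds for a related coloring problem on shortest paths are given in [2].

Our upper bounds are existence results, and the paths obtained need not be shortest. We do not know whether the factor $d^3$ can be removed. Theorem 3 concerns prescribed loads on the edges, and does not decide how large $\pi(G)-\mu_G$ can be.

## 2 Definitions

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. Each edge gives two *arcs*, and all paths are oriented. Let $L(x,y)$ be the length of a shortest $xy$ path, and let $L=\sum_{x,y}L(x,y)$. Logarithms are natural and all implied constants are absolute.

A *fan* with *root* $x$ assigns nonnegative weights to the paths starting at $x$, with total weight one on the $xy$ paths for each $y\ne x$. A *uniform flow* consists of one fan for each root. Paths of positive weight are *active*, and a fan or flow is *integral* if all active paths have weight one. We write $f(e)$ for the total weight of the paths using the edge $e$. For $\Gamma<Aut(G)$, a flow is *$\Gamma$-invariant* if $f(\gamma p)=f(p)$ for all $\gamma\in\Gamma$ and all paths $p$. By averaging, some $\Gamma$-invariant flow has congestion $\mu_G$.

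To treat several problems together, let each arc *charge* one element of a set $X$. We use three choices:

- $X=E$, and an arc charges its edge.
- $X=V$, and an arc charges its head.
- $X$ is the set of edge orbits of a group, and an arc charges the orbit of its edge.

The *load* $[p]\in\mathbb Z^X$ of a walk $p$ counts its charges. For a fan or flow we put $[f]=\sum_pf(p)[p]$. Inequalities between vectors are coordinatewise, and a *unit vector* is a standard basis vector.

A *path system* $\mathcal P$ is a set of paths which is closed under taking initial segments, contains all paths of length zero and one, and contains an $xy$ path for all $x,y$. We let $\lambda$ denote an upper bound on the lengths of its paths. Two paths are *close* if their ends, disregarding orientation, can be written as $x,y$ and $x,y'$, where $y=y'$ or $yy'\in E$. A *move* is a vector $[q]-[p]$, where $p,q\in\mathcal P$ are close. The negative of a move is again a move.

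## 3 The structure of moves

Throughout this section a path system is fixed.

**Lemma 1** *Let $\omega$ map $\mathbb Z^X$ into a real normed space. Assume that $\|\omega(v)\|\le\delta$ whenever $v=0$ or $\pm v$ is a unit vector, and that*
$$\|\omega(v)+\omega(v')-\omega(v+v')\|\le\delta$$
*for all moves $v,v'$. Then $\|\omega(v)\|=O(\lambda^2\delta)$ for every move $v$.*

**Proof.** Write $\omega(p,q)=\omega([q]-[p])$. If consecutive paths in the cyclic sequence $p_1,p_2,p_3,p_4$ are close, then comparison with $\omega(p_1,p_3)$ gives
$$\|\omega(p_1,p_2)+\omega(p_2,p_3)-\omega(p_1,p_4)-\omega(p_4,p_3)\|\le2\delta. \tag{1}$$
Let $\approx$ denote equality up to $O(\lambda^2\delta)$. Choose paths $r_{xy}=r_{yx}\in\mathcal P$ with ends $x,y$, of length at most one whenever this is possible. For a vertex $x$ and a walk $W=(w_0,\dots,w_h)$ with $h\le2\lambda+2$, put
$$\Sigma_x(W)=\sum_{j<h}\omega(r_{xw_j},r_{xw_{j+1}}).$$
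Since $\|\omega(v)+\omega(-v)\|\le2\delta$ for every move, reversing $W$ negates this sum up to $\approx$.

Place $r_{w_iw_j}$ at the grid point $(i,j)$, for $0\le i\le j\le h$. The lattice path from $(0,0)$ through $(0,h)$ to $(h,h)$ is turned into the staircase $(0,0),(0,1),(1,1),(1,2),\dots$ by flipping $\binom h2$ unit squares. By (1), each flip changes the sum of $\omega$ along the path by at most $2\delta$. Each step of the staircase changes the load by plus or minus a unit vector. Therefore
$$\Sigma_{w_0}(W)+\Sigma_{w_h}(W)\approx0. \tag{2}$$

If $W$ is closed, the two terms in (2) are equal, so $\Sigma_{w_0}(W)\approx0$. Define $\psi(x,y)=\Sigma_x(W)$ for a fixed shortest $xy$ path $W$. Then $\Sigma_x(W')\approx\psi(x,y)$ for every $xy$ walk $W'$ of length at most $\lambda+1$. Using this and (2), for equal or adjacent $y,y'$ we have
$$\omega(r_{xy},r_{xy'})\approx\psi(x,y')-\psi(x,y),\qquad \psi(x,y)\approx\psi(y,x). \tag{3}$$

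Let $p=(w_0,\dots,w_h)\in\mathcal P$ be an $xy$ path, with initial segments $p_0,\dots,p_h$. Apply (1) to $p_j,p_{j+1},r_{xw_{j+1}},r_{xw_j}$ and sum over $j$. This gives $\omega(p,r_{xy})\approx\Sigma_x(p)\approx\psi(x,y)$. By (3), the relation $\omega(p,r_{xy})\approx\psi(x,y)$ also holds when $p$ runs from $y$ to $x$.

Finally, let $p,q$ be close, with ends $x,y$ and $x,y'$. By (1) and (3),
$$\omega(p,q)\approx\omega(p,r_{xy})+\omega(r_{xy},r_{xy'})-\omega(q,r_{xy'})\approx0.\qquad\Box$$

Put $\varepsilon=1/100$. Fix a smooth probability density $\chi$ with $\int|\chi'|\le\varepsilon$, supported in $[-b,b]$, where $b\ge1$ is an absolute constant. For a list $S$ of moves, let
$$Y_S=U+\sum_{u\in S}\theta_uu.$$
Here the coordinates of $U\in\mathbb R^X$ have density $\chi$, the $\theta_u$ are uniform in $\{0,1\}$, and all these variables are independent. Let $\rho_S$ be the density of $Y_S$, and let $\tau_v$ denote translation by $v$. We say that $S$ *covers* $v$ if $\|\tau_v\rho_S-\rho_S\|_1\le\varepsilon$.

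**Lemma 2** *Let $s=\lceil C|X|\log(2|X|\lambda)\rceil$, where $C$ is a sufficiently large constant. The following hold:*

*(i) Some list of at most $s$ moves covers all moves.*

*(ii) Let a group act on $X$ and on a finite set $I$, and let the moves $v_i$ $(i\in I)$ satisfy $v_{\gamma i}=\gamma v_i$. There is an invariant distribution on $I$ such that the list given by $s$ independent samples covers any fixed $v_i$ with probability at least $0.9$.*

*(iii) If $S$ covers $v$, then $v=\sum_{u\in S}c_uu+y$ for some real $c,y$ with $\|c\|_2^2+\|y\|_2^2\le16b^2$.*

**Proof.** Let $H(S)$ be the differential entropy of $Y_S$. Since $\chi\le1$, and each coordinate of $Y_S$ lies in an interval of length $2b+|S|\lambda$,
$$0\le H(S)\le|X|\log(2b+|S|\lambda). \tag{4}$$
The increment $H(S,v)-H(S)$ is the mutual information between a new random bit $\theta$ and $Y_S+\theta v$. By the data processing inequality, it does not increase when $S$ is enlarged. By Pinsker's inequality,
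$$H(S,v)-H(S)\ge\tfrac18\|\tau_v\rho_S-\rho_S\|_1^2. \tag{5}$$
For (i), keep appending uncovered moves. By (4) and (5), this stops within $s$ steps.

For (ii), choose an invariant distribution $\nu$ which maximizes the expected entropy of a list of $s+1$ samples. Let $S$ consist of the first $s$ samples, and let $u$ be the last one. The expected increments are nonincreasing, so (4) gives $\mathbb E(H(S,u)-H(S))\le\varepsilon^2/80$.

Perturb $\nu$ toward the uniform distribution on the orbit of $i$. The first order condition gives $\mathbb EH(S,u')\le\mathbb EH(S,u)$, where $u'$ is sampled from this orbit. By invariance the left side equals $\mathbb EH(S,v_i)$. Now apply Markov's inequality and (5).

For (iii), let $a\in\mathbb R^X$. The variance of $a\cdot Y_S$ is at most
$$\sigma^2=b^2\Big(\|a\|_2^2+\sum_{u\in S}(a\cdot u)^2\Big).$$
If $|a\cdot v|>4\sigma$, Chebyshev's inequality gives a set of probability at least $3/4$ for $Y_S$ and at most $1/4$ for $Y_S+v$, a contradiction. Thus $|a\cdot v|\le4\sigma$ for every $a$, which is the dual form of (iii). □

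The next lemma is the key to both upper bound theorems.

**Lemma 3** *Let the list of moves $v_1,\dots,v_N$ contain disjoint sublists $S_1,\dots,S_{3\ell}$ such that every move is covered by at least $2\ell$ of them. Assume that $\ell\ge C\log(2N\lambda)$ for a sufficiently large constant $C$. Then for all real $a_1,\dots,a_N$ there are integers $z_1,\dots,z_N$ with*
$$|z_i-a_i|\le2\ell\quad\text{and}\quad\Big\|\sum_i(z_i-a_i)v_i\Big\|_\infty=O(\ell^2).$$

**Proof.** Put $\rho=\rho_{S_1}*\cdots*\rho_{S_{3\ell}}$ and $\delta=(6\varepsilon)^\ell$. Let $\Delta_v=\tau_v-1$, and let $\partial_v$ be the derivative of $\tau_{tv}$ at $t=0$; it is linear in $v$. Define
$$\Lambda(u)=\sum_{j=1}^{\ell-1}\frac{(-1)^{j+1}}ju^j,\qquad \omega(v)=\big(\Lambda(\Delta_v)-\partial_v\big)\rho\in L^1(\mathbb R^X).$$
We verify the hypotheses of Lemma 1.

Let $v,v'$ be moves. At least $\ell$ of the lists cover both, and $\Delta_{v+v'}=\Delta_v+\Delta_{v'}+\Delta_v\Delta_{v'}$. Since $\Lambda$ truncates $\log(1+u)$, all monomials of
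$$\Lambda(u+u'+uu')-\Lambda(u)-\Lambda(u')$$
have degree between $\ell$ and $2\ell$. The absolute values of their coefficients sum to at most $3^\ell$. When such a monomial in $\Delta_v,\Delta_{v'}$ is applied to $\rho$, we can place $\ell$ of its differences on distinct convolution factors whose lists cover both moves. Each remaining difference has operator norm at most two. Hence
$$\|\omega(v)+\omega(v')-\omega(v+v')\|_1\le3^\ell2^\ell\varepsilon^\ell=\delta .$$

Clearly $\omega(0)=0$. If $\pm v$ is a unit vector, then $\|\partial_v^\ell\rho\|_1\le\varepsilon^\ell$. For $0\le t\le\ell$, the function $\tau_{tv}\rho$ therefore differs from its Taylor polynomial of degree $\ell-1$ in $t$ by at most $(\ell\varepsilon)^\ell/\ell!\le(3\varepsilon)^\ell$. On such a polynomial, $\Lambda$ of the forward difference is exactly the derivative. Moreover, $\Lambda(\Delta_v)$ is a combination of the translations $\tau_{jv}$, $0\le j<\ell$, with absolute coefficient sum at most $2^\ell$. Thus $\|\omega(v)\|_1\le\delta$.

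Lemma 1 now shows that every move satisfies
$$\|\partial_v\rho\|_1\le\|\Lambda(\Delta_v)\rho\|_1+O(\lambda^2\delta)\le\sum_{j\ge1}\varepsilon^j+O(\lambda^2\delta)\le2\varepsilon.$$
For the $\ell$-fold convolution power $\varphi$ of $\rho$ we obtain
$$\|\partial_v^\ell\varphi\|_1\le(2\varepsilon)^\ell. \tag{6}$$

For real $a$, let $Z_a=\lceil a+U_1+\cdots+U_{\ell-1}\rceil-a$, where the $U_j$ are independent and uniform in $[0,1]$. Then $0\le Z_a\le\ell$, and
$$\mathbb EZ_a^k=\sum_{j\in\mathbb Z}(j-a)^k\beta(j-a),$$
where $\beta$ is the density of a sum of $\ell$ such uniform variables. The Fourier transform of $\beta$ has a zero of order $\ell$ at each nonzero integer. For $k<\ell$, the continuous periodic function $a\mapsto\mathbb EZ_a^k$ therefore has no nonconstant Fourier terms, and is constant. Taylor's formula and (6) give
$$\|\mathbb E\,\tau_{Z_av}\varphi-\mathbb E\,\tau_{Z_0v}\varphi\|_1\le2(2\varepsilon\ell)^\ell/\ell!\le2\delta$$
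for every move $v$.

Let $Y$ have density $\varphi$, let $\zeta_i$ be distributed as $Z_{a_i}$, and let $\zeta_i'$ be distributed as $Z_0$, all independently. Replacing one term at a time, we see that the densities of $Y+\sum\zeta_iv_i$ and $Y+\sum\zeta'_iv_i$ differ by at most $2N\delta<1$ in $L^1$. So these two random vectors have a common possible value.

Each possible value of $Y$ has the form $y+\sum j_iv_i$, with integers $0\le j_i\le\ell$ and $\|y\|_\infty\le3b\ell^2$. Equating the two expressions for the common value, we get
$$\Big\|\sum_i(\zeta_i-\zeta_i'+j_i-j_i')v_i\Big\|_\infty\le6b\ell^2 .$$
The numbers $z_i=a_i+\zeta_i-\zeta'_i+j_i-j'_i$ are the required integers. □

We also need a standard consequence of Banaszczyk's theorem [1]: vectors of Euclidean norm at most one in $\mathbb R^M$ can be given signs so that their sum has maximum norm $O(\sqrt{\log2M})$.

**Lemma 4** *Consider finitely many finitely supported distributions on the Euclidean unit ball of $\mathbb R^M$. One can choose a point from each support so that the sum of these points differs from the sum of the means by $O(\sqrt{\log2M})$ in every coordinate.*

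**Proof.** We use dyadic rounding as in [12]. After an arbitrarily small change, all probabilities are multiples of $2^{-j}$. Within each distribution, pair up the points with odd numerators. Move probability $2^{-j}$ within each pair, choosing the directions by Banaszczyk's theorem. The sum of the means changes by $O(2^{-j}\sqrt{\log2M})$, and $j$ decreases by one. Repeat until $j=0$. □

Finally we explain how moves are carried out. Regard an integral fan as an integer function on the arcs, with net inflow one at every vertex other than the root. To *execute* $[q]-[p]$, subtract $p$ from the function whose root is the first vertex of $p$. Then add a walk with the same first and last vertex as $p$, made of $q$ or its reverse and at most one more arc. The change of load is at most $[q]-[p]$ plus two unit vectors. These belong to ends of $p$ and $q$, or to an edge joining two such ends (or its orbit).

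After several executions an arc may have a negative value $-j$, which we call a *deficit* of $j$. We *repair* it by adding $j$ to both the arc and its reverse. Executions and repairs preserve net inflows. The result is nonnegative, so by flow decomposition it contains an integral fan.

## 4 Invariant integral flows in Cayley graphs

In this section and the next, $G$ has degree $d$ and $\Gamma<Aut(G)$ is transitive on $V$. Its edge orbits $E_1,\dots,E_k$ satisfy $k\le d$ and $|E_j|\ge n/2$. Fix a vertex $o$.

**Lemma 5** *Let $f$ be a $\Gamma$-invariant uniform flow. There are an acyclic digraph $F$ and a fan $\phi$ with root $o$ such that:*

*(i) Every arc of $F$ lies on an active path of $f$ starting at $o$, and at most $k$ vertices of $F$ have in-degree above one.*

*(ii) The fan $\phi$ has at most $n-1+k$ active paths, all contained in $F$.*

*(iii) For every $j$ and every $e\in E_j$, we have $\frac n{|E_j|}\sum_{e'\in E_j}\phi(e')\le f(e)$.*

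**Proof.** The fan of $f$ at $o$ satisfies (iii) with equality. Consider the nonnegative functions on its arcs which have net inflow one at each vertex other than $o$ and satisfy (iii). Choose a vertex of this polytope with least total value, and let $F$ be its support. Minimality excludes directed cycles. There are $n-1+k$ constraints besides nonnegativity, so $F$ has at most $n-1+k$ arcs. Each vertex other than $o$ is entered by an arc, and (i) follows.

Decompose the function into a fan. Among the fans in $F$ with the same $k$ orbit totals, choose an extreme point. It satisfies (ii). □

The vertices of in-degree above one cut any path of $F$ starting at $o$ into at most $k+1$ *segments*. We will use the following property.

$(*)$ If $y$ is an inner vertex of a segment, then every $oy$ path in $F$ contains the part of the segment preceding $y$.

**Theorem 1** *Let $G$ be a Cayley graph of $\Gamma$ with degree $d$, and let $f$ be a $\Gamma$-invariant uniform flow. There is a $\Gamma$-invariant integral uniform flow $g$ with*
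$$g(e)\le f(e)+O\big(d^3\log^6(2d\lambda)\big)\qquad(e\in E).$$
*Here one may always take $\lambda=n$. If all active paths of $f$ are shortest paths, one may take $\lambda=\operatorname{diam}G$.*

**Proof.** Let $X$ be the set of edge orbits, and take $F,\phi$ from Lemma 5. Let $\mathcal P$ consist of all arcs and all translates of the paths of $F$ starting at $o$. This is a path system, and its paths have length at most $\lambda$. Choosing one active path of $\phi$ to each vertex gives an integral fan $\phi_0$. By Lemma 5(ii), $[\phi]-[\phi_0]$ is a combination of at most $k$ moves with coefficients in $[0,1]$.

Put $\ell=\lceil C\log(2k\lambda)\rceil$ with $C$ large. To these moves append $3\ell$ copies of the list in Lemma 2(i), with coefficients zero. The resulting list has length $O(k\ell^2)$. Lemma 3 yields $K=O(k\ell^3)$ moves, counted with repetition, whose sum is within $O(\ell^2)$ of $[\phi]-[\phi_0]$.

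Translation does not change loads, so we can execute all these moves at the root $o$. Each subtracted path lies in $F$ or is a single arc. By $(*)$, an arc followed by at least $K$ more arcs of its segment carries at least $K$ paths of $\phi_0$, and cannot become negative. Each subtracted path has at most $(k+1)K$ other arcs. Thus the total deficit is at most $(k+1)K^2$.

After repair we have an integral fan of load at most $[\phi]+O(k^3\ell^6)$. Since $\Gamma$ acts regularly, the translates of this fan form an invariant integral uniform flow. The bound follows from Lemma 5(iii) and $n/|E_j|\le2$. □

## 5 Forwarding indices of vertex transitive graphs

When stabilizers are nontrivial, an invariant integral flow need not exist. We therefore work with $X=E$ or $X=V$, and use random translates to spread the cost of the repairs.

Let $m=|X|$, and let $m_1$ be the size of the smallest $\Gamma$-orbit on $X$. A bar over a vector denotes its average under $\Gamma$. Take $s$ from Lemma 2 with $\lambda=n$, and for a large constant $C$ put
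$$\ell=\lceil C\log n\rceil,\qquad N=3\ell s=\Theta(m\log^2n),\qquad R=\Big\lceil\frac{16\ell N}n\Big\rceil=O\Big(\frac mn\log^3n\Big).$$

Let $\mathcal P$ be a $\Gamma$-invariant path system. A *block* $B$ consists of:

- a fan $\phi_B$ with at most $n^2$ active paths, all in $\mathcal P$;
- a *marked path* $p_B\in\mathcal P$ starting at the root of $\phi_B$;
- a partition of the arcs of $p_B$ into a set $T_B$, called the *tail*, and subpaths, called *pieces*;
- disjoint sets $V_\sigma$, one for each piece $\sigma$, each consisting of at least $R$ vertices other than the root, such that every active path ending in $V_\sigma$ contains $\sigma$.

**Lemma 6** *Let $c\in\mathbb R^X$ and $t\ge1$. Assume that every path of $\mathcal P$ is marked in some block $B$ with $|T_B|\le t$ and $n\overline{[\phi_B]}\le c$. Then some integral uniform flow has load at most*
$$c+O\Big(\frac{tm}{m_1}\log^3n\Big).$$

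**Proof.** We may assume that $n$ is large. Choose one such block for each path, and let $\mathcal B$ be the set of all their translates. Let $I$ consist of the pairs $(B,B')\in\mathcal B^2$ whose marked paths are close. Associate with each pair the move $[p_{B'}]-[p_B]$. Every move of $\mathcal P$ arises in this way.

Draw $N$ independent pairs $(B_i,B_i')$ from the distribution $\nu$ of Lemma 2(ii). Let $v_1,\dots,v_N$ be their moves, and divide these into $3\ell$ lists of length $s$. We regard the $2N$ sampled blocks as distinct even if some coincide. The first three steps establish properties which hold with probability $1-o(1)$.

*Step 1: a fractional flow containing all sampled blocks.* Put $M=n+m$. For a block $B$ with root $x$, let
$$u_B=\big(\mathbf 1_x,\ [\phi_B]-\overline{[\phi_B]}\big)\in\mathbb R^V\times\mathbb R^X .$$
Under every invariant distribution on $\mathcal B$ these vectors have mean $\bar u=(\frac1n\mathbf 1,0)$. We work in their linear span.

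By the Kiefer–Wolfowitz theorem [11], a distribution $\nu_0$ maximizing $\log\det Q_0$, where $Q_0=\mathbb E_{\nu_0}u_Bu_B^{\mathsf T}$, satisfies $u_B^{\mathsf T}Q_0^{-1}u_B\le M$ for all $B$. By concavity we may take $\nu_0$ invariant. Let $\nu_1$ be the average of the two marginals of $\nu$. Let $Q$ be the second moment matrix of $(\nu_0+\nu_1)/2$, and write $\langle u,u'\rangle=u^{\mathsf T}Q^{-1}u'$.

Let $h$ be the vector in the span which represents the sum of the first $n$ coordinates. Then $h\cdot u_B=1$ for all $B$, so $Qh=\bar u$. Consequently
$$\langle u_B,\bar u\rangle=1,\qquad\langle u_B,u_B\rangle\le2M,\qquad\mathbb E_{B'\sim\nu_1}\langle u_B,u_{B'}\rangle^2\le4M. \tag{7}$$
By Carathéodory's theorem, some distribution $\alpha$ on a set $\mathcal B_0$ of $O(M^2)$ blocks also has second moment matrix $Q$, and hence mean $Qh=\bar u$. We fix $\alpha$ independently of the samples.

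Let $\hat u$ be the average of the vectors of the $2N$ sampled blocks. By (7), $\langle u_B,\hat u\rangle$ is an average of $N$ independent variables with mean one, absolute value at most $2M$ and variance at most $4M$. By Bernstein's inequality, it exceeds two with probability at most $\exp(-\Omega(N/M))=\exp(-\Omega(\log^2n))$. We may therefore assume that $\langle u_B,\hat u\rangle\le2$ for all $B\in\mathcal B_0$.

Give each sampled block the weight $n/(4N)$, and each $B\in\mathcal B_0$ the weight $n\alpha_B(1-\frac12\langle u_B,\hat u\rangle)$. These weights are nonnegative, and the weighted sum of the vectors is
$$\tfrac n2\hat u+n\bar u-\tfrac n2QQ^{-1}\hat u=(\mathbf 1,0).$$
The first component says that the weighted fans form a uniform flow $f$. The second says that $[f]$ is the weighted sum of the vectors $\overline{[\phi_B]}$. The total weight is $n$, so $[f]\le c$.

*Step 2: covering.* Let $\mathcal P^*\subseteq\mathcal P$ consist of all arcs and all initial segments of the active and marked paths of the blocks just used. It is a path system, and the $v_i$ are among its moves.

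Apart from the arcs, each path of $\mathcal P^*$ can be named by the position of its block, the number of a path in that block, and a length. This gives $O(n^7)$ names in all. The paths with two given names depend on at most two samples, so they are independent of at least $3\ell-2$ lists. If the paths are close, each of these lists covers their move with conditional probability at least $0.9$. By Hoeffding's inequality, fewer than $2\ell$ lists do so with probability at most $\exp(-\Omega(\ell))$. A union bound shows that we may assume the hypothesis of Lemma 3 for $\mathcal P^*$.

*Step 3: spreading.* Let $W_i\subseteq X$ consist of the elements charged by the arcs of $T_{B_i}\cup T_{B'_i}$ and their reverses. Add the ends of the two marked paths if $X=V$, and the edges joining these ends if $X=E$. Then $|W_i|=O(t)$. By invariance, a fixed element lies in $W_i$ with probability $O(t/m_1)$. Since $Nt/m_1=\Omega(\log^2n)$, Chernoff's inequality allows us to assume that each element lies in $O(Nt/m_1)$ of the sets $W_i$.

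We now fix samples with all three properties.

*Step 4: rounding.* An *option* for the pair $(x,y)$ is a block used in $f$ with root $x$, together with one of its active $xy$ paths $q$. The flow $f$ defines a distribution on the options of each pair. Fix an $xy$ path $r_{xy}\in\mathcal P^*$. By Step 2 and Lemma 2(iii),
$$[q]-[r_{xy}]=\sum_i\kappa_iv_i+\kappa',\qquad\|\kappa\|_2,\ \|\kappa'\|_2=O(1).$$
Assign to the option the vector $(\kappa,\kappa',\kappa'')$, where $\kappa''$ has one coordinate for each piece $\sigma$ of each sampled block. This coordinate is one if the option belongs to that block and $y\in V_\sigma$, and zero otherwise. At most one coordinate of $\kappa''$ is nonzero.

These vectors have bounded norm and dimension $n^{O(1)}$. Lemma 4 selects one option for each pair, with error $O(\sqrt{\log n})\le\ell$ in every coordinate. The resulting integral flow $g$ satisfies
$$\Big\|[f]-[g]-\sum_ia_iv_i\Big\|_\infty\le\ell$$
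for some real $a_i$ with $|a_i|\le\ell$. Moreover, for each piece $\sigma$ of each sampled block, at least $Rn/(4N)-\ell\ge3\ell$ selected options of that block contain $\sigma$.

*Step 5: correction.* By Lemma 3 there are integers $z_i$ with $|z_i|\le3\ell$ and
$$[g]+\sum_iz_iv_i\le c+O(\ell^2).$$
Execute $v_i$ or $-v_i$, according to the sign of $z_i$, exactly $|z_i|$ times. The marked path of each sampled block is subtracted at most $3\ell$ times. On its pieces, this is paid for by the selected options of the same block, which have the same root.

Hence deficits occur only on tails, and each sampled block contributes at most $3\ell$ to the deficit of each of its tail arcs. The repairs and the extra unit vectors due to sample $i$ add $O(\ell)$ to the load of each element of $W_i$, and nothing elsewhere. By Step 3, the final load is at most $c+O(\ell^2+\ell Nt/m_1)$. □

**Theorem 2** *Let $G$ be a connected vertex transitive graph with $n$ vertices and degree $d$. Then we have:*

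*(i) If $\Gamma<Aut(G)$ is vertex transitive and $f$ is a $\Gamma$-invariant uniform flow, then some integral uniform flow $g$ satisfies $g(e)\le f(e)+O(d^3\log^6n)$ on every edge. In particular,*
$$\mu_G\le\pi(G)\le\mu_G+O(d^3\log^6n).$$

*(ii) If $G$ is also edge transitive, then $L/|E|\le\pi(G)\le L/|E|+O(\log^6n)$.*

*(iii) $L/n-(n-1)\le\xi(G)\le L/n-(n-1)+O(\log^6n)$.*

**Proof.** The lower bounds follow from the definitions and from counting the total load. For each upper bound we construct the blocks required by Lemma 6.

(i) Take $X=E$, so that $m/m_1\le d$ and $R=O(d\log^3n)$. Take $F,\phi$ from Lemma 5, and let $\mathcal P$ consist of all arcs and all translates of the paths of $F$ starting at $o$. Every block will use a translate of $\phi$, so we may take $c=[f]$. A single arc is its own tail.

For a path of $F$ starting at $o$, put the last $R$ arcs of each segment into the tail. If a segment has at most $R$ arcs, put all of it into the tail. The rest of a longer segment is a piece $\sigma$, and $V_\sigma$ consists of the initial vertices of its last $R$ arcs. By $(*)$, this defines a block. Thus $t=(k+1)R=O(d^2\log^3n)$ is admissible, and Lemma 6 gives the claim.

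(ii) Take $\Gamma=Aut(G)$ and $X=E$, so that $m_1=m=nd/2$. Put $r=\lceil R/d\rceil=O(\log^3n)$. Let $\mathcal P$ consist of the shortest paths and the paths obtained from them by appending one arc. Consider $p=(w_0,\dots,w_h)\in\mathcal P$. If $h\le3r+1$, use an integral fan of shortest paths and put all of $p$ into the tail.

Otherwise consider the $r$ vertices $w_j$ with $j=h-1,h-4,\dots,h-3r+2$. Their neighborhoods are disjoint, because $w_0,\dots,w_{h-1}$ is a shortest path. Route each neighbor $y$ of $w_j$ along $w_0,\dots,w_j,y$, stopping at $w_{j-1}$ if $y=w_{j-1}$. Route all other vertices on shortest paths.

The $rd\ge R$ special routes belong to $\mathcal P$ and contain the piece $w_0,\dots,w_{h-3r+1}$. The remaining arcs of $p$ form the tail. The special route to $y$ has length at most $L(w_0,y)+2$, so the total length of the fan is at most $L/n+2rd$. Lemma 6 applies with $t=3r+1$ and with all coordinates of $c$ equal to $L/m+4r$.

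(iii) Take $\Gamma=Aut(G)$ and $X=V$, so that $m_1=m=n$ and $R=O(\log^3n)$. Let $\mathcal P$ consist of all shortest paths. For $p\in\mathcal P$, use the fan of a shortest path tree which contains $p$ and is rooted at its first vertex. The tail consists of the last $R$ arcs of $p$, or of all its arcs if there are at most $R$. Any remaining part is one piece $\sigma$, and $V_\sigma$ consists of the last $R$ vertices of $p$.

Lemma 6 applies with $t=R$ and with all coordinates of $c$ equal to $L/n$. The load of a vertex includes the $n-1$ paths ending there, which $\xi$ does not count. □

## 6 A lower bound without symmetry

The following result shows that the edge by edge rounding in Theorems 1 and 2(i) does not extend with polylogarithmic error to all graphs. The degrees in the construction are unbounded.

**Theorem 3** *For infinitely many $n$ there are a connected graph on $n$ vertices and a uniform flow $f$ in it such that every integral uniform flow $g$ satisfies*
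$$\max_{e\in E}\big(g(e)-f(e)\big)=\Omega(n^{1/118}).$$

**Proof.** Let $r$ be a large multiple of 16, and put $J=r/8$ and $D=3J$. Let $U$ be the direct sum of nine *planes* $\mathbb Z_q^2$, where $q=r^3$. A *site* is a point $(i,u)\in\{0,\dots,D\}\times U$, and $i$ is its *layer*.

*Two graphs on the sites.* In the graph $Z$, join $(i,u)$ to $(i+1,u)$ by an edge of length one. For each plane and each $0\le j\le r$, join $(i,u)$ to $(i,u+h_j)$ by an edge of length $r^2+j^2$, where $h_j=(1,j)$ is placed in that plane.

A *step of type 1* is a vector which has an entry of the form $h_{j-1}+h_j$, $1\le j\le r$, in each of the first four planes, and is zero elsewhere. Type 2 uses the next four planes in the same way, and type 3 uses the last plane. In the graph $Y$, join $(i-1,u)$ to $(i,u+a)$ for every step $a$ whose type is congruent to $i$ modulo 3. The length of this edge is that of the corresponding walk in $Z$, namely one plus the lengths of the vectors $h_j$ making up $a$.

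Call a walk in $Y$ *straight* if its layers are monotone and all its steps of the same type are equal. A straight walk is determined by its ends. We claim that the length of a walk in $Y$ equals the $Z$-distance between its ends exactly when the walk is straight.

If the layers are not monotone, two vertical edges cancel in $Z$. If they are monotone but one plane receives both $h_{j-1}+h_j$ and $h_{j'-1}+h_{j'}$ with $j<j'$, then replacing $h_{j-1}+h_{j'}$ by $h_j+h_{j'-1}$ saves $2(j'-j)$.

Conversely, there is a linear functional on $\mathbb Z^2$ with value $r^2+i^2-(i-j)(i-j+1)$ at $h_i$. This value is positive and at most the length of $h_i$, with equality for $i=j-1,j$. So a straight walk is shortest in each plane. Reduction modulo $q$ does not matter, since a competing walk has length $O(r^3)$ and hence displacement $O(r^2)$. This proves the claim.

Take disjoint copies of $Y$ and $Z$, and join the two copies of each site by a *spoke*. Define a weight $w$ as follows. An edge of $Z$ has $D$ times its length, an edge of $Y$ has $D$ times its length plus one, and a spoke has weight $D/2$. A straight walk from layer $0$ to layer $D$ is called a *line*. By the claim, a path of minimum weight is either a straight walk or uses no edge of $Y$. Both alternatives are optimal exactly for the two ends of a line.

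*The graph $G$.* Replace each vertex of $Y$ in a layer $i\equiv1\pmod3$ by a *gadget*. It has one *lower port* for each of the $r^4$ edges from below, one *upper port* for each of the $r^4$ edges from above, and a *center* incident to the spoke. Join the center to all ports. Join every lower port to every upper port, and call these edges *tests*. The resulting graph has $n=O(r^5|U|)=O(r^{59})$ vertices.

Put $w=0$ on gadget edges. Define a second weight $w'$, equal to 3 on tests, 2 on the other gadget edges, and 0 elsewhere. Inside a gadget, paths of minimum $w'$-weight are unique.

There are $N=r^9|U|$ lines and $M=N/8$ tests. There are $O(M)$ gadget edges, and
$$w(E)=O(r^8|U|)=O(M/r).$$
Each line passes through $J$ tests, each test lies on $r$ lines, and two tests lie on at most one common line. Let $A$ be the $M\times N$ incidence matrix of tests and lines.

*The choice of a fractional point.* We claim that some $x\in[0,1]^N$ satisfies
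$$\|A(z-x)\|_1=\Omega(\sqrt r\,M)\qquad\text{for all }z\in\{0,1,2\}^N. \tag{8}$$
We have $AA^{\mathsf T}=rI+K$, where $\operatorname{tr}K^2=Mr(J-1)<Mr^2/8$. So at least $s=M/2$ eigenvalues of $AA^{\mathsf T}$ are at least $r/2$. By the Cauchy–Binet formula, the squares of the $s\times s$ minors of $A$ sum to at least $(r/2)^s$. There are at most $2^{18s}$ such minors, so one has absolute value at least $(c_0\sqrt r)^s$, where $c_0>0$ is absolute.

An $\ell_1$-ball of radius $as$ in $\mathbb R^s$ has volume at most $(6a)^s$. Choose $x$ uniformly, and condition on the coordinates outside the columns of this minor. For fixed $z$ we obtain
$$\Pr\big(\|A(z-x)\|_1\le as\big)\le\Big(\frac{6a}{c_0\sqrt r}\Big)^s .$$
Take $a$ to be a small constant multiple of $\sqrt r$. A union bound over the $3^{16s}$ choices of $z$ proves (8).

Call a path of $G$ *regular* if it has minimum $w$-weight between its ends. Its ends determine the gadgets it visits, where it enters and leaves them, and its number of spokes. The only exception is the pair of ends of a line, where there are two alternatives. For each ordered pair and each alternative, fix a regular *canonical* path which has minimum $w'$-weight inside every gadget.

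Let $f$ use canonical paths only. Of the two units exchanged by the ends of line $j$, it sends $x_j$ along the line and the rest through $Z$.

*The bound.* Suppose that $g$ is integral and $g(e)\le f(e)+t$ for all $e$, where $t\ge1$. An irregular path has excess $w$-weight at least one. Hence $g$ has at most $t\,w(E)=O(tM/r)$ irregular paths.

Replace every path of $g$ by a canonical one, keeping the alternative when the path is regular. Call the new flow $g^*$, and let $z_j$ count its paths along line $j$. Then $g^*-f$ equals $A(z-x)$ on the tests, and vanishes on the other gadget edges.

The total spoke load of $g^*$ exceeds that of $f$ by $2\sum_j(x_j-z_j)$. It exceeds that of $g$ by at most twice the number of irregular paths. Since there are $O(M/r)$ spokes, $\sum_j(x_j-z_j)\le O(tM/r)$. Therefore
$$\sum_{e\text{ test}}\big(f(e)-g^*(e)\big)\le O(tM). \tag{9}$$

By (9) and the assumption on $g$, the total $w'$-weight of $g$ exceeds that of $g^*$ by at most $O(tM)$. A canonical path has $O(r)$ gadget edges, so the replacements of irregular paths use $O(tM)$ gadget edges altogether. It follows that the regular paths of $g$ have total excess $w'$-weight $O(tM)$. They therefore leave the canonical route in only $O(tM)$ visits to gadgets, and each such visit omits at most one test used by $g^*$.

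Thus $\sum_{e\text{ test}}(g^*(e)-g(e))^+=O(tM)$, and hence $\sum_{e\text{ test}}(g^*(e)-f(e))^+=O(tM)$. Together with (9), this gives $\|A(z-x)\|_1=O(tM)$. By (8), $t=\Omega(\sqrt r)=\Omega(n^{1/118})$. □
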